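\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{argmin}

\title{Recursive Christoffel Estimator: Learning Nonlinear Inverse Problems with Unknown Equations at a Near-Parametric Rate in Polynomial Time}
\author{Claude}
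\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the map from the solution of a PDE to its coefficient, given $n$ noisy examples and no knowledge of the equation. For data of intrinsic dimension $d$, the guarantee for the Coefficient-to-Basis Network is a squared error of order $n^{-2/(2+d)}$, attained by the global minimizer of a nonconvex loss. We show that both the curse of intrinsic dimension and the nonconvex training can be removed when the hidden equation is affine in the solution and in the coefficient separately. We introduce the Recursive Christoffel Estimator, which makes one pass over the data and solves only linear systems. It satisfies an oracle inequality with respect to every stable equation of this type, in arbitrary Hilbert spaces, for every bounded data distribution and all centered noise of bounded variance. With $D$ input coordinates and condition number $\kappa$, its squared error is $O(\kappa^2dD\log n/n)$. The factor $dD/n$ is minimax optimal. The factor $\kappa^2$ is statistically unnecessary, but its exponent is optimal among polynomial-time methods under a standard cryptographic assumption. For the diffusion equation we obtain a bound $\mathrm{poly}(d,\log n)/n$ that does not involve $D$. Transfer to a new output grid requires a number of examples nearly linear in $d$.
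\end{abstract}

\section{Introduction}

Many inverse problems ask for a coefficient $v$ of a partial differential equation (PDE), given its solution $u$. Operator learning estimates the map $\Psi:u\mapsto v$ from examples, without using the equation. Widely used architectures include PCANet \cite{BHKS}, DeepONet \cite{Lu} and Fourier neural operators \cite{Li}.

For general Lipschitz operators, neither the number of parameters nor the number of examples can be bounded by a power of the inverse accuracy \cite{LS,KLM}. Positive results therefore rely on structure. Sharp rates are available for linear operators \cite{CS}. For holomorphic operators, polynomial, kernel and network methods converge quickly when the number of variables is fixed or their importance decays \cite{CD,ADM,RWZ,AHRS}. These results do not give a sample size jointly polynomial in the inverse accuracy and in the number of equally important variables. For affine parametric equations, small networks are known to exist \cite{KPRS}, but they are constructed from the equation.

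Our starting point is the work of Zhang, Liu, Liao and Lin \cite{ZLLL}. They observe that in inverse problems the coefficients often lie near a low-dimensional \emph{linear} space, while the solutions lie on a nonlinear manifold. Their Coefficient-to-Basis Network (C2BNet) composes a ReLU network with a linear layer. Building on \cite{CJLZ}, they bound the squared error of the empirical risk minimizer by $Dn^{-2/(2+d)}$, up to logarithms, constants and a projection error. Here $D$ is the size of the input grid and $d$ is the dimension of the manifold. They also show numerically that refitting the linear layer transfers the model to a finer grid. This leaves a large gap between theory and practice. The bound asks for exponentially many examples in $d$, whereas their transport experiment, which has ten degrees of freedom, reaches $3\%$ error from $144$ examples. In addition, no efficient algorithm is known to find the minimizer.

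The three test problems of \cite{ZLLL} share a property that their analysis does not use. In each, $u$ and $v$ satisfy an equation
\begin{equation}\label{eq.intro}
B(u)v=b(u),\qquad B\text{ and }b\text{ affine in }u.
\end{equation}
For example, $B(u)v=-\nabla\cdot(v\nabla u)$ for the diffusion equation. The map $\Psi$ can be a rational function of high degree, but its graph is cut out by quadratic equations. When $B$ and $b$ are known, this structure leads to polynomial-time statistical estimators \cite{Wang}. We ask whether it can be exploited when they are unknown and the labels are noisy.

The two obvious approaches meet obstacles. Minimizing the prediction error over $(B,b)$ is a nonconvex problem. Minimizing the residual of \eqref{eq.intro}, in the spirit of operator inference \cite{PW}, is biased, because $B$ multiplies the noise. Classical corrections of this bias \cite{KMV,Sod} assume an identifiable equation and some knowledge of the noise. Here the noise covariance is unknown, and the data satisfy many approximate equations that no spectral gap separates from the exact ones.

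We propose the Recursive Christoffel Estimator (RCE), which never identifies an equation. Like the method of Marx, Pauwels, Weisser, Henrion and Lasserre \cite{MPWHL}, it predicts by minimizing the quadratic form of an inverse moment matrix over the output variable. Their method is based on noiseless moments of the graph. The new ingredient is a recursion that corrects noisy moments by the estimator's own prediction errors. The correction preserves positivity and obeys an exact determinant identity, which extends the determinant analysis of online ridge regression \cite{AW,Vovk,ZK} to implicit equations. Choosing a prediction so that a label-dependent term vanishes is also the idea of defensive forecasting \cite{VTS}. We prove the following results.
\begin{itemize}
\item RCE competes with every stable equation of the form \eqref{eq.intro}, exact or approximate (Theorem~\ref{thm.oracle}). For Lipschitz inverse problems governed by a well-posed affine equation, this gives the rate $\log n/n$ with a prefactor polynomial in the dimensions and the stability constants (Corollary~\ref{cor.pde}).
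\item The dependence on the dimensions is minimax optimal, while estimators that are linear in the labels need exponentially many examples (Theorem~\ref{thm.lower}). The dependence on the condition number has the optimal exponent among polynomial-time methods, if pseudorandom functions of logarithmic depth exist (Theorem~\ref{thm.comp}).
\item Refitting one linear layer on $m$ examples transfers RCE to a new output grid, at an additional error of order $d\log m/m$ (Theorem~\ref{thm.tune}).
\item For the diffusion equation with $d$ finite element coefficients, RCE learns both the inverse and the forward operator with error $\mathrm{poly}(d,\log n)/n$. It learns the inverse operator at an algebraic rate on a full ball of Lipschitz coefficients (Theorem~\ref{thm.darcy}).
\end{itemize}

Section~\ref{sec.prelim} gives the definitions, and Section~\ref{sec.method} describes the estimator. The general theory is in Section~\ref{sec.theory}, and Section~\ref{sec.darcy} applies it to the diffusion equation. Section~\ref{sec.conclusion} discusses its scope. The appendices contain the proofs.

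\medskip\noindent
\textbf{Notations}: Hilbert spaces are real and separable. For vectors $x,y$, the operator $xy^*$ maps $z$ to $\langle y,z\rangle x$. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. We write $\preceq$ for the order of self-adjoint operators, $\det$ for the Fredholm determinant, and $\Pi$ for the nearest-point projection onto the closed unit ball. The sample size satisfies $n\ge2$.

\section{Preliminary}\label{sec.prelim}

Let $\XX$ and $\YY$ be Hilbert spaces, and let $(u,v)$ be a random element of $\XX\times\YY$ with $\|u\|\le1$ and $\|v\|\le1$. The spaces may consist of functions or of their discretizations.

\begin{definition}[Lifting]
Let $\HH=(\RR\oplus\XX)\otimes(\RR\oplus\YY)$ be the Hilbert tensor product. For $x\in\XX$ and $y\in\YY$, set
\[
\phi(x,y)=(1,x)\otimes(1,y),\qquad J_xy=(1,x)\otimes(0,y).
\]
\end{definition}
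In coordinates, $\phi(x,y)$ lists the monomials $1,x_i,y_j,x_iy_j$. We have $\phi(x,y)=\phi(x,0)+J_xy$ and $\|J_xy\|^2=(1+\|x\|^2)\|y\|^2$.

\begin{definition}[Stable equation]\label{def.eq}
An \emph{equation} is a map $R(x,y)=L\phi(x,y)$, where $L$ is a bounded linear operator from $\HH$ to some Hilbert space. It is \emph{stable} if, almost surely in $u$,
\[
\|LJ_uh\|\ge\|h\|\qquad\text{for all }h\in\YY.
\]
Its \emph{condition number} and \emph{defect} are $\kappa(R)=\|L\|$ and $\eta(R)=(\EE\|R(u,v)\|^2)^{1/2}$. It is \emph{exact} if $\eta(R)=0$.
\end{definition}
Thus $R(u,v)=B(u)v-b(u)$ with $B(u)=LJ_u$. The number of scalar equations is unrestricted, and $L$ need not be compact. Stability means that the system has been scaled so that $B(u)$ is bounded below by one.

\begin{definition}[Information gain, cf.\ \cite{SKKS}]
Let $M=\EE[\phi(u,v)\phi(u,v)^*]$, so that $\tr M\le4$. For $\lambda>0$, set
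\[
\gamma_n=\log\det(I+nM/\lambda).
\]
\end{definition}
This quantity depends only on the noiseless data. It is controlled by linear approximation of the inputs and outputs, as the next lemma shows (see Appendix~\ref{app.gain} for the proof).

\begin{lemma}\label{lem.gain}
Let $\lambda\ge4$. For any affine subspaces $U\subset\XX$ and $V\subset\YY$ of dimensions $r$ and $d$,
\[
\gamma_n\le(r+1)(d+1)\log(1+n)+n\,\EE\big[\dist(u,U)^2+\dist(v,V)^2\big].
\]
\end{lemma}

\section{Recursive Christoffel Estimator (RCE) for operator learning}\label{sec.method}

We observe $(u_t,\widehat v_t)_{t=1}^n$, where $\widehat v_t=v_t+\xi_t$, and we wish to predict $v$ from $u$.

\begin{assumption}\label{as.data}
The triples $(u_t,v_t,\xi_t)$ are independent copies of $(u,v,\xi)$. Almost surely,
\[
\|u\|\le1,\qquad\|v\|\le1,\qquad\EE[\xi\mid u,v]=0,\qquad\EE[\|\xi\|^2\mid u,v]\le\sigma^2.
\]
\end{assumption}
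The noise may be heavy-tailed, correlated in space and dependent on the input. We do not require $v$ to be a function of $u$, so perturbed inputs are allowed. The generalization error of an estimator $\widehat\Psi$ is
\[
\Err(\widehat\Psi)=\EE\|\widehat\Psi(u)-v\|^2,
\]
where the expectation is over the training data and an independent pair $(u,v)$.

\subsection{The estimator}

Fix $\lambda>0$ and set $G_0=\lambda I$ on $\HH$. For $t=1,\dots,n$, define the predictor
\begin{equation}\label{eq.predict}
p_t(x)=\argmin_{y\in\YY}\big\langle\phi(x,y),G_{t-1}^{-1}\phi(x,y)\big\rangle
=-(J_x^*G_{t-1}^{-1}J_x)^{-1}J_x^*G_{t-1}^{-1}\phi(x,0).
\end{equation}
Lift the $t$-th prediction and the $t$-th label, setting
\[
q_t=\phi(u_t,p_t(u_t)),\qquad \widehat z_t=\phi(u_t,\widehat v_t),\qquad \alpha_t=\langle q_t,G_{t-1}^{-1}q_t\rangle,
\]
and update
\begin{equation}\label{eq.update}
G_t=G_{t-1}+\widehat z_t\widehat z_t^{\,*}-\frac{(\widehat z_t-q_t)(\widehat z_t-q_t)^*}{1+\alpha_t}.
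\end{equation}
The output of RCE is
\begin{equation}\label{eq.rce}
\widehat\Psi=\frac1n\sum_{t=1}^n\Pi\circ p_t .
\end{equation}

Without its last term, \eqref{eq.update} would accumulate the empirical moments, whose bias grows linearly in $t$. The last term subtracts an estimate of the noise contribution, built from the prediction error. The weight $1/(1+\alpha_t)$ is chosen so that the following lemma holds, whatever the labels are.

\begin{lemma}\label{lem.det}
For every data sequence, $G_t$ is positive and boundedly invertible, $G_t-\lambda I$ has finite rank, and
\[
\det(G_t/\lambda)=\prod_{i=1}^t(1+\alpha_i).
\]
\end{lemma}
Lemma~\ref{lem.det} is proved in Appendix~\ref{app.det}. It shows in particular that \eqref{eq.predict} is well defined. On grids with $D_1$ input and $D_2$ output points, a step of RCE is linear algebra on matrices of order $(D_1+1)(D_2+1)$. In general, let $X_t$ and $Y_t$ be the spans of the first $t$ inputs and labels. By induction, $G_t-\lambda I$ has range in $(\RR\oplus X_t)\otimes(\RR\oplus Y_t)$ and $p_{t+1}$ takes values in $Y_t$. So RCE can also be run from the inner products of the data in $\mathrm{poly}(n)$ arithmetic operations. Like C2BNet, it combines nonlinear coefficients with a learned linear basis. The coefficients come from a linear solve in place of a ReLU network.

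\subsection{Fine-tuning on a new output discretization}

Suppose that $m$ new examples $(u_i',\widehat v_i')$ have labels in another Hilbert space $\YY'$, such as a space of functions on a finer grid. Following \cite{ZLLL}, we freeze the trained map and fit a linear layer. With $x_i=\widehat\Psi(u_i')$, set
\begin{equation}\label{eq.tune}
W_t=\argmin_{W:\YY\to\YY'}\ \sum_{i<t}\|\widehat v_i'-Wx_i\|^2+\|W\|_{\rm HS}^2,\qquad
\widehat W=\frac1m\sum_{t=1}^mW_t .
\end{equation}
The fine-tuned estimator is $\widehat W\circ\widehat\Psi$.

\section{Generalization theory and optimality of RCE}\label{sec.theory}

\subsection{Generalization error}

Our main result compares RCE with all stable equations at once.

\begin{theorem}\label{thm.oracle}
Suppose Assumption~\ref{as.data} holds, $\lambda>0$ and $\lambda\ge4\sigma^2$. For every stable equation $R$, the estimator \eqref{eq.rce} satisfies
\begin{equation}\label{eq.oracle}
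\Err(\widehat\Psi)\le2\,\eta(R)^2+\big(8+7\lambda\,\kappa(R)^2\big)\frac{\gamma_n}{n}.
\end{equation}
\end{theorem}

Theorem~\ref{thm.oracle} is proved in Appendix~\ref{app.oracle}. Someone who knows $R$ can minimize $\|R(u,\cdot)\|$ and guarantee the error $\eta(R)^2$. RCE obtains twice this guarantee, plus a term of the kind that appears in linear regression. It knows only an upper bound on $\sigma$. In particular, it is given neither the equation nor the output subspace, and the dimension of the noise does not enter. From now on we take $\lambda=4\max\{1,\sigma^2\}$.

\begin{remark}\label{rem.perturb}
The defect accounts for input noise and discretization error. Suppose that $u$ is replaced by $\widetilde u$, that Assumption~\ref{as.data} still holds, and that $\|\widetilde u-u\|\le\delta\le1/(2\kappa(R))$. Since $\|J_{\widetilde u}-J_u\|\le\delta$, the equation $2R$ is stable for the new data, with defect at most $2\eta(R)+3\kappa(R)\delta$. Equations that are nonlinear in the solution are covered by using a bounded feature map of the solution as the input.
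\end{remark}

We now turn to the setting of \cite{ZLLL}, where the outputs are low-dimensional and the inverse map is Lipschitz. We add the hypothesis that the data come from some well-posed affine equation.

\begin{assumption}\label{as.pde}
The output $v$ lies in a convex subset $\cY$ of the unit ball, whose affine hull has orthonormal directions $\omega_1,\dots,\omega_d$, with $d\geq1$. The input is $u=u(v)$, where for each $y\in\cY$ the vector $u(y)$ solves
\[
A(y)u(y)=f(y),\qquad A(y)=A_0+\sum_{k=1}^d\langle y,\omega_k\rangle A_k,\quad f(y)=f_0+\sum_{k=1}^d\langle y,\omega_k\rangle f_k .
\]
Here the $A_k$ are linear maps from $\XX$ to a Hilbert space containing the $f_k$, and $\|A_k\|,\|f_k\|\le1$. For all $y,y'\in\cY$ and $x\in\XX$,
\[
\|x\|\le C_F\|A(y)x\|,\qquad\|y-y'\|\le L_\Psi\|u(y)-u(y')\|.
\]
\end{assumption}
The first inequality is stability of the forward problem, and the second says that $\Psi$ is Lipschitz. The equations for recovering a scattering coefficient, a permeability or an initial temperature all have this affine form.

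\begin{corollary}\label{cor.pde}
Suppose Assumptions~\ref{as.data} and \ref{as.pde} hold. For every affine subspace $U\subset\XX$ of dimension $r\ge1$,
\[
\Err(\widehat\Psi)\le C\,(1+d\,C_F^2L_\Psi^2)\left(\frac{d\,r\log n}{n}+\EE\dist(u,U)^2\right),
\]
where $C$ depends only on $\sigma$. If $\XX=\RR^D$, one may take $r=D$, and the last term vanishes.
\end{corollary}
Corollary~\ref{cor.pde} is proved in Appendix~\ref{app.pde}. In the discrete case, squared error $\varepsilon$ requires $O(d^2D/\varepsilon)$ examples, up to logarithms and the stability constants. The bound of \cite{ZLLL}, which covers all Lipschitz maps, requires at least of order $\varepsilon^{-1-d/2}$.

\subsection{Statistical and computational optimality}

For $\kappa\ge2$, let $\cP(D,d,\kappa)$ be the class of distributions with $\XX=\RR^D$ and $\YY=\RR^d$ that satisfy Assumption~\ref{as.data} with $\sigma=1$, have Gaussian noise independent of $(u,v)$, and admit an exact stable equation of condition number at most $\kappa$. On this class, Theorem~\ref{thm.oracle} and Lemma~\ref{lem.gain} give
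\begin{equation}\label{eq.finite}
\Err(\widehat\Psi)\le C\kappa^2\,\frac{dD\log n}{n}
\end{equation}
with an absolute constant $C$. Call an estimator \emph{linear} if it has the form $x\mapsto\sum_iw_i(x)\widehat v_i$, with scalar weights $w_i$ that depend on the training data only through $u_1,\dots,u_n$. Polynomial least squares and ridge regression with a fixed scalar kernel are linear.

\begin{theorem}\label{thm.lower}
\begin{enumerate}[label=(\roman*)]
\item If $D\ge d\ge2$ and $n\ge(dD)^2$, every estimator has error at least $dD/(144n)$ on some member of $\cP(D,d,2)$.
\item If $n\le2^{k/2-1}$, every linear estimator has error at least $1/4$ on some member of $\cP(k,k,2k^2)$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm.lower} is proved in Appendix~\ref{app.lower}. By (i), for bounded $\kappa$ the rate \eqref{eq.finite} is minimax optimal up to one logarithm. To explain the factor $\kappa^2$, we use a standard cryptographic hypothesis.

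\begin{assumption}\label{as.prf}
There are an integer $c$ and random functions $F_k:\{0,1\}^k\to\{\pm1\}$, $k\ge2$, with the following properties. Every realization of $F_k$ has a Boolean circuit of fan-in two and depth at most $c\log_2k$. Every randomized polynomial-time oracle algorithm has advantage $o(1)$ in distinguishing $F_k$ from a uniformly random function.
\end{assumption}
Naor and Reingold \cite{NR} construct such functions from the decisional Diffie--Hellman assumption, and also from the hardness of factoring Blum integers. Call an estimator \emph{efficient} if training it and evaluating it at a point take $\mathrm{poly}(n,d,D,\kappa)$ randomized bit operations. The bound \eqref{eq.finite} is attained by an efficient implementation of RCE (Remark~\ref{rem.bits}).

\begin{theorem}\label{thm.comp}
\begin{enumerate}[label=(\roman*)]
\item An estimator based on exhaustive search has error at most $C(dD)^2\log(\kappa n)/n$ on $\cP(D,d,\kappa)$, where $C$ is absolute.
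\item Suppose Assumption~\ref{as.prf} holds, and let $0\le\beta<2$ and $A>0$. No efficient estimator has error at most $A\kappa^\beta(dD\log n)^A/n$ on $\cP(D,d,\kappa)$ for all $n,d,D,\kappa$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm.comp} is proved in Appendix~\ref{app.comp}. Up to factors polynomial in $d$, $D$ and $\log n$, ill-conditioning costs at most $\log\kappa$ with unlimited computation. In polynomial time it costs a power of $\kappa$, and RCE attains the best exponent.

\subsection{Fine-tuning error}

\begin{theorem}\label{thm.tune}
Suppose Assumption~\ref{as.data} holds and $v$ lies in a linear subspace $V$ of dimension $d$. Let $W_\star:V\to\YY'$ be linear with $\|W_\star\|\le\theta$. Let the $m$ new examples be independent copies of $(u,W_\star v+\xi')$, independent of $\widehat\Psi$, with $\EE[\xi'\mid u,v]=0$ and $\EE[\|\xi'\|^2\mid u,v]\le\sigma^2$. Then
\[
\EE\|\widehat W\widehat\Psi(u)-W_\star v\|^2\le2(\theta^2+\sigma^2)\left(\Err(\widehat\Psi)+\frac{d\log(e+m)}{m}\right).
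\]
\end{theorem}
Theorem~\ref{thm.tune} is proved in Appendix~\ref{app.tune} from a known identity for ridge regression \cite{AW,ZK}. If the old and new discretizations both preserve norms within a factor of two on the span of the coefficient functions, the change of grid is such a map $W_\star$, with $\theta\le4$. The bound does not depend on the size of the new grid, and neither $V$ nor $W_\star$ has to be known.

\section{Application to the elliptic equation}\label{sec.darcy}

We now verify the hypotheses of Theorem~\ref{thm.oracle} for a continuous problem, with all dependence on the number of parameters explicit. Let $\Omega=(0,1)^s$ and consider
\begin{equation}\label{eq.darcy}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \tfrac12\le a\le1,\quad\tfrac12\le f\le1 .
\end{equation}
The source $f$ is fixed and unknown, and the coefficient $v=a$ is random. We take $\XX=H_0^1(\Omega)$, with norm $\|\nabla u\|_{L^2}$, and $\YY=L^2(\Omega)$. Then $\|u\|\le2/\pi$ and $\|a\|\le1$. Let $V_N$ be the space of continuous piecewise multilinear functions on the uniform mesh of width $1/N$. Its dimension is $d=(N+1)^s$.

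\begin{theorem}\label{thm.darcy}
Suppose the labels satisfy Assumption~\ref{as.data}. The following bounds hold for every distribution of $a$ of the stated kind, with $C$ depending only on $s$ and $\sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $a\in V_N$, then $\Err(\widehat\Psi)\le Cd^{3+6/s}(\log n)^C/n$.
\item If $a\in V_N$ and the roles of input and output are exchanged, RCE learns the forward map $a\mapsto u$ with squared $H_0^1$ error at most $Cd^3(\log n)^C/n$.
\item If $a$ is only assumed to be $1$-Lipschitz, then $\Err(\widehat\Psi)\le Cn^{-\frac{1}{2(s+1)(s+2)}}\log n$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm.darcy} is proved in Appendix~\ref{app.darcy}. In (i) and (ii), all $d$ nodal values may vary independently over $[1/2,1]$, and the power of $\log n$ does not depend on $d$. In (iii), the class of coefficients is infinite-dimensional and no Lipschitz bound on $\Psi$ is used. The estimator is the same in (i) and (iii). A Tikhonov penalty is itself an approximate equation, so in \eqref{eq.oracle} the regularization is chosen by the analysis, and RCE does not need to know it.

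\section{Conclusion}\label{sec.conclusion}

A nonlinear inverse map defined by an unknown stable equation of the form \eqref{eq.intro} can be learned from noisy labels by linear algebra, at the rate of linear regression on the products of input and output coordinates. The rate has the optimal dependence on the dimensions and, conditionally, the optimal power of the condition number for an efficient method.

The scope of these results has limits. An approximate equation must hold between the \emph{observed} quantities, so we make no claim for boundary data or for grids too coarse to resolve the solution. The lower bounds concern the class of all stable equations, and we do not claim that the exponents in Theorem~\ref{thm.darcy} are sharp. Whether gradient training of C2BNet achieves similar rates remains open.

\appendix
\section*{Appendix}
\section{Proof of main results}

\subsection{Proof of Theorem \ref{thm.oracle}}\label{app.oracle}
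\begin{proof}
Write $R=L\phi$, $\kappa=\kappa(R)$ and $\eta=\eta(R)$. Set
\[
z_t=\phi(u_t,v_t),\qquad e_t=z_t-q_t=J_{u_t}\big(v_t-p_t(u_t)\big),\qquad\nu_t=J_{u_t}\xi_t,\qquad\tau_t=\frac{\alpha_t}{1+\alpha_t}.
\]
Then $\widehat z_t=z_t+\nu_t$ and $\widehat z_t-q_t=e_t+\nu_t$.

\medskip\noindent\textbf{The mean of $G_n$.}
By Lemma~\ref{lem.det} and \eqref{eq.update},
\[
(1-\tau_t)(e_t+\nu_t)(e_t+\nu_t)^*\preceq G_{t-1}+\widehat z_t\widehat z_t^{\,*}\preceq\lambda I+\sum_{i\le t}\widehat z_i\widehat z_i^{\,*}.
\]
Hence $(1-\tau_t)\|e_t\|^2$ is integrable, and we may define
\[
E=\EE\sum_{t=1}^n(1-\tau_t)e_te_t^*,\qquad
\Xi=\EE\sum_{t=1}^n\tau_t\nu_t\nu_t^*,\qquad
\Gamma=\EE\sum_{t=1}^n\tau_t,\qquad K=\lambda I+nM.
\]
The operators $E$ and $\Xi$ are positive and of trace class. With $w_t=z_t-(1-\tau_t)e_t$, expanding \eqref{eq.update} gives
\[
G_t-G_{t-1}=z_tz_t^*-(1-\tau_t)e_te_t^*+\tau_t\nu_t\nu_t^*+w_t\nu_t^*+\nu_tw_t^* .
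\]
Condition on the first $t-1$ triples and on $(u_t,v_t)$. Then $\tau_t$ and $w_t$ are fixed, while $\nu_t$ has mean zero and second moment at most $2\sigma^2\le\lambda/2$. Therefore
\begin{equation}\label{eq.mean}
\EE G_n=K-E+\Xi,\qquad\tr\Xi\le\lambda\Gamma/2 .
\end{equation}

\medskip\noindent\textbf{Bounding $\Gamma$ and $E$ by the determinant.}
We have $\tau_t\le\log(1+\alpha_t)$. Also, $\log\det(I+S)\le\tr S$ for a self-adjoint trace-class $S$ with $I+S$ positive and invertible. Apply this with $S=K^{-1/2}(G_n-K)K^{-1/2}$. By Lemma~\ref{lem.det} and multiplicativity of the determinant,
\[
\sum_{t=1}^n\tau_t\le\log\det(G_n/\lambda)=\gamma_n+\log\det(I+S)\le\gamma_n+\tr\big(K^{-1}(G_n-K)\big).
\]
Take expectations and use \eqref{eq.mean} together with $K^{-1}\preceq I/\lambda$. This gives $\Gamma\le\gamma_n-\tr(K^{-1}E)+\Gamma/2$, that is,
\begin{equation}\label{eq.master}
\tr(K^{-1}E)+\Gamma/2\le\gamma_n .
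\end{equation}

\medskip\noindent\textbf{Bounding the residuals.}
Let $P$ be the spectral projection of $M$ onto the eigenvalues larger than $\lambda/n$. Each of these eigenvalues contributes at least $\log2$ to $\gamma_n$, so $\tr P\le3\gamma_n/2$. We also have $PMP\preceq M$ and $I-P\preceq2\lambda K^{-1}$. Splitting $e_t=Pe_t+(I-P)e_t$ gives
\[
\EE\sum_{t=1}^n(1-\tau_t)\|Le_t\|^2\le2\underbrace{\tr(LPEPL^*)}_{\rm T_1}+2\kappa^2\underbrace{\tr\big((I-P)E\big)}_{\rm T_2}.
\]
Since $G_n\succeq0$, \eqref{eq.mean} implies $E\preceq\lambda I+nM+\Xi$. Since $\tr(LML^*)=\eta^2$, we obtain
\[
{\rm T_1}\le\lambda\kappa^2\tr P+n\eta^2+\lambda\kappa^2\Gamma/2,\qquad{\rm T_2}\le2\lambda\tr(K^{-1}E).
\]
By \eqref{eq.master}, $\Gamma+4\tr(K^{-1}E)\le4\gamma_n$. Consequently,
\begin{equation}\label{eq.residual}
\EE\sum_{t=1}^n(1-\tau_t)\|Le_t\|^2\le2n\eta^2+7\lambda\kappa^2\gamma_n .
\end{equation}

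\medskip\noindent\textbf{Putting the bounds together.}
By stability, $\|\Pi p_t(u_t)-v_t\|\le\|p_t(u_t)-v_t\|\le\|Le_t\|$. The left side is also at most $2$. Hence
\[
\|\Pi p_t(u_t)-v_t\|^2\le(1-\tau_t)\|Le_t\|^2+4\tau_t .
\]
The function $p_t$ depends only on the first $t-1$ examples, so the expectation of the left side is $\Err(\Pi\circ p_t)$. Sum over $t$, and use \eqref{eq.residual} and $\Gamma\le2\gamma_n$. By convexity,
\[
n\Err(\widehat\Psi)\le\sum_{t=1}^n\Err(\Pi\circ p_t)\le2n\eta^2+7\lambda\kappa^2\gamma_n+8\gamma_n .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor.pde}}\label{app.pde}
\begin{proof}
Let $P$ be the orthogonal projection onto $V=\mathrm{span}\{\omega_k\}$. Write the affine hull of $\cY$ as $v_0+V$ with $v_0\perp V$, so that $\|v_0\|\le1$. For $x\in\XX$ and $y,h\in\YY$, set
\[
R_0(x,y)=A(y)x-f(y),\qquad B_0(x)h=\sum_{k=1}^d\langle h,\omega_k\rangle(A_kx-f_k).
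\]
For $y,y'\in\cY$ we have $B_0(u(y))(y'-y)=R_0(u(y),y')=A(y')(u(y)-u(y'))$. Thus
\[
L_\Psi^{-1}\|y'-y\|\le\|u(y)-u(y')\|\le C_F\|B_0(u(y))(y'-y)\|.
\]
If $y$ is in the relative interior of $\cY$, it follows that $\|h\|\le C_FL_\Psi\|B_0(u(y))h\|$ for all $h\in V$. The display also shows that $u(\cdot)$ is continuous. The relative interior is dense in $\cY$, so the inequality holds for all $y\in\cY$. Since $B_0(x)=B_0(x)P$, the equation
\[
R(x,y)=\big(C_FL_\Psi R_0(x,y),\ y-Py-v_0\big)
\]
is exact and stable.

To bound its condition number, let $g_0=(1,0)$ and $g_k=(0,\omega_k)$ in $\RR\oplus\YY$. The operator of $R_0$ sends $\sum_{k=0}^d(c_k,x_k)\otimes g_k$ to $\sum_k(A_kx_k-c_kf_k)$, and vanishes on the orthogonal complement of such vectors. Its norm is at most $\sqrt{2(d+1)}$ by the Cauchy--Schwarz inequality. The operator of the second component has norm at most $\sqrt2$. Hence $\kappa(R)^2\le2+2(d+1)C_F^2L_\Psi^2$. Now apply Theorem~\ref{thm.oracle} and Lemma~\ref{lem.gain}.
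\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
\begin{proof}
\textbf{Part (i).} We use Assouad's method. Let $J=\lfloor d/2\rfloor$, $K=\lfloor D/2\rfloor$ and $\delta^2=JK/(4n)$. For $\theta\in\{\pm1\}^{J\times K}$, draw $(j,k)$ uniformly and set
\[
u=(u',u'')=(\mathbf e_j/2,\mathbf e_k/2)\in\RR^J\times\RR^K,\qquad
v=(v',v'')=(\mathbf e_j/2,\delta\theta_{jk})\in\RR^J\times\RR,
\]
where $\mathbf e_j$ denotes a coordinate vector. Pad $u$ and $v$ with zeros. Let the noise be standard Gaussian in the coordinate $v''$ and zero elsewhere.

Consider the equation whose components are $v'-u'$, the padded coordinates of $v$, and
\[
v''-4\delta\sum_{j,k}\theta_{jk}u_k''v_j'.
\]
It is exact. Its bilinear coefficients have Euclidean norm $4\delta\sqrt{JK}=2JK/\sqrt n\le1/2$. Distinct components involve distinct monomials, so its operator has norm at most $\sqrt2$. Moreover, $\|B(u)-I\|\le1/4$. After multiplication by $4/3$, the equation is stable with condition number at most $2$.

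Changing one sign $\theta_{jk}$ changes the law of the sample by a Kullback--Leibler divergence of $2n\delta^2/(JK)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, any guess of $\theta_{jk}$ is therefore wrong with probability at least $1/4$. Use the sign of the predicted $v''$ at the input $(j,k)$ as the guess. A wrong guess costs at least $\delta^2$, so the average error is at least $\delta^2/4\ge dD/(144n)$.

\medskip\noindent\textbf{Part (ii).} We use the standard dimension bound for parities, see \cite{KMS}. Let $x$ be uniform on $\{\pm1\}^k$. For $S\subset\{1,\dots,k\}$, set
\[
u=x/\sqrt k,\qquad v_j=k^{-1/2}\prod_{i\in S,\,i\le j}x_i\quad(1\le j\le k).
\]
Put $v_0=k^{-1/2}$. Let $c_j(u)=\sqrt k\,u_j$ for $j\in S$, and $c_j(u)=1$ otherwise. The equation with components $v_j-c_j(u)v_{j-1}$ is exact, and its coefficients have Euclidean norm at most $2k$. Since $|c_j(u)|=1$, forward substitution gives $\|h\|\le k\|B(u)h\|$. So the distribution belongs to $\cP(k,k,2k^2)$.

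Condition on $u_1,\dots,u_n$. Every coordinate of a linear estimator lies in the space $\mathcal F=\mathrm{span}\{w_i\}$, which has dimension at most $n$ and does not depend on $S$. The $2^j$ parities of $x_1,\dots,x_j$ are orthonormal, so their squared projections onto $\mathcal F$ sum to at most $n$. For uniformly random $S$, coordinate $j$ therefore contributes at least $(1-n2^{-j})/k$ to the average error. This is at least $1/(2k)$ for $j\ge k/2$, and there are at least $k/2$ such indices.
\end{proof}

\subsection{Proof of Theorem \ref{thm.comp}}\label{app.comp}
\begin{proof}
\textbf{Part (i).} Let $\ell=(d+1)(D+1)$. The symmetric $\ell\times\ell$ matrices of norm at most $\kappa^2$ have a $1/(4n)$-net, in operator norm, of cardinality $\mathcal N\le(1+8n\kappa^2)^{\ell^2}$. For $Q$ in the net, set
\[
g_Q(x)=\Pi\big(-(J_x^*QJ_x)^{-1}J_x^*Q\phi(x,0)\big)
\]
if the inverse exists, and $g_Q(x)=0$ otherwise.

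Let $L\phi$ be an exact stable equation with $\|L\|\le\kappa$, and let $Q$ be within $1/(4n)$ of $L^*L$. Almost surely, $J_u^*QJ_u\succeq I/2$ and $\|Q\phi(u,v)\|\le1/(2n)$. Hence
\[
\|g_Q(u)-v\|\le\|(J_u^*QJ_u)^{-1}J_u^*Q\phi(u,v)\|\le2/n .
\]

Let $\widehat g$ minimize $\sum_t\|g(u_t)-\widehat v_t\|^2$ among the functions $g_Q$. Equivalently, it minimizes
\[
Z_g=\sum_t\big(\|g(u_t)-v_t\|^2-2\langle g(u_t)-v_t,\xi_t\rangle\big).
\]
The noise is Gaussian with covariance at most $I$, and $\|g(u)-v\|\le2$. For each fixed $g$, it follows that
\[
\EE e^{-Z_g/4}\le\big(\EE e^{-\|g(u)-v\|^2/8}\big)^n\le e^{-n\Err(g)/16}.
\]
By Jensen's inequality, $\EE\max_g\big(n\Err(g)/16-Z_g/4\big)\le\log\mathcal N$. Also, $\EE Z_{\widehat g}\le n\min_g\Err(g)\le4/n$. Therefore $\Err(\widehat g)\le16/n^2+16\log\mathcal N/n$.

\medskip\noindent\textbf{Part (ii).} Cryptographic functions of small depth are hard to learn \cite{KV}. We turn their evaluation into a stable equation whose intermediate variables lie just below the noise level.

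Barrington's theorem \cite{Bar} states the following. Let $F:\{0,1\}^k\to\{\pm1\}$ have a fan-in two circuit of depth $h$, and let $T\ge4^h$. Then there are indices $i_t$ and $5\times5$ permutation matrices $P_{t,0},P_{t,1}$ such that $P_{T,x_{i_T}}\cdots P_{1,x_{i_1}}$ is the identity when $F(x)=1$, and is a $5$-cycle otherwise. Apply this to a realization $F$ of $F_k$, with $T=k^{2c}$. Let $s_0=\mathbf e_1$ and $s_t=P_{t,x_{i_t}}s_{t-1}$. Then $F(x)=\langle w,s_T\rangle$ with $w=(1,-1,-1,-1,-1)$.

Let $\varepsilon=k^{-b}$ for a large integer $b$, and let $D=k$ and $d=5T+1$. For uniform $x$, set
\[
u=x/k,\qquad v=(\varepsilon s_1,\dots,\varepsilon s_T,F(x)/2),\qquad\xi\sim N(0,I/d).
\]
Then $\|v\|\le1$. Denote the blocks of $v$ by $v^1,\dots,v^{T+1}$, and put $v^0=\varepsilon\mathbf e_1$. The equation with components
\[
v^t-\big(P_{t,0}+ku_{i_t}(P_{t,1}-P_{t,0})\big)v^{t-1}\quad(1\le t\le T),\qquad2\varepsilon v^{T+1}-\langle w,v^T\rangle
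\]
is exact, and its coefficients have Euclidean norm at most $Ck\sqrt T$. Permutation matrices are isometries. So, with $\rho=\|B(u)h\|$, forward substitution gives $\|h^t\|\le\sqrt T\rho$ for $t\le T$, and $|h^{T+1}|\le(1+\sqrt{5T})\rho/(2\varepsilon)$. Thus $\|h\|\le3T\rho/\varepsilon$, and the distribution belongs to $\cP(D,d,\kappa)$ with $\kappa=CkT^{3/2}/\varepsilon$.

Suppose an efficient estimator has the stated error bound. Take $n=\lfloor(25\varepsilon^2Td)^{-1}\rfloor$. For large $k$, the bound is at most $k^{C'-b(2-\beta)}$, where $C'$ depends only on $c$ and $A$. Fix $b$ so large that this tends to zero. Then $n,d,D,\kappa$ are all polynomial in $k$.

Given an oracle $F$, a distinguisher draws uniform points $x_1,\dots,x_n,x$. It trains the estimator on the inputs $x_i/k$ with the labels $(0,\dots,0,F(x_i)/2)+\xi_i$. It accepts if the last coordinate of the prediction at $x/k$ has sign $F(x)$. The estimator reads polynomially many bits of the Gaussian variables, and these can be sampled in polynomial time with total variation error $o(1)$.

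For every realization of $F_k$, the simulated sample and the true sample have Kullback--Leibler divergence $n\varepsilon^2Td/2\le1/50$. Their total variation distance is thus at most $1/10$. On the true sample the predicted sign is correct with probability $1-o(1)$, because a mistake costs at least $1/4$. So the distinguisher accepts with probability at least $9/10-o(1)$. For a uniformly random oracle, it accepts with probability at most $1/2+n2^{-k}$. This contradicts Assumption~\ref{as.prf}.
\end{proof}

\begin{remark}\label{rem.bits}
RCE needs only polynomially many bits on $\cP(D,d,\kappa)$. Let $\Lambda=2+\sum_t\|\widehat z_t\|^2/\lambda$. Since $G_t\preceq\lambda\Lambda I$ and $\det(G_t/\lambda)\ge1$, the eigenvalues of $G_t/\lambda$ lie in $[\Lambda^{-\ell},\Lambda]$. Hence \eqref{eq.predict} and \eqref{eq.update} are Lipschitz with constant $\Lambda^{O(\ell)}$ within distance $\Lambda^{-O(\ell)}$ of the exact iterates and data. Arithmetic with $O(n\ell\log\Lambda)$ bits therefore computes $\widehat\Psi(u)$ within $1/n$. By Markov's inequality, $\Lambda>n^2$ has probability $O(1/n)$, and in that case one may return zero. Neither change affects \eqref{eq.finite}.
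\end{remark}

\subsection{Proof of Theorem \ref{thm.tune}}\label{app.tune}
\begin{proof}
Extend $W_\star$ by zero on $V^\perp$, so that $\|W_\star\|_{\rm HS}^2\le\theta^2d$. In this proof, write the new labels as $\widehat v_t'=W_\star v_t+\xi_t'$. Set
\[
\Sigma_t=I+\sum_{i\le t}x_ix_i^*,\qquad a_t=\langle x_t,\Sigma_{t-1}^{-1}x_t\rangle\le1 .
\]
The objective in \eqref{eq.tune} equals its minimum plus $\|(W-W_t)\Sigma_{t-1}^{1/2}\|_{\rm HS}^2$. Adding the $t$-th example therefore raises the minimum by $\|\widehat v_t'-W_tx_t\|^2/(1+a_t)$. Summing over $t$ and comparing with $W=W_\star$ gives
\[
\sum_{t=1}^m\frac{\|\widehat v_t'-W_tx_t\|^2}{1+a_t}\le\sum_{t=1}^m\|\widehat v_t'-W_\star x_t\|^2+\theta^2d .
\]
Take expectations. The terms linear in $\xi_t'$ vanish, and we obtain
\[
\frac12\sum_{t=1}^m\EE\|W_\star v_t-W_tx_t\|^2\le m\theta^2\Err(\widehat\Psi)+\theta^2d+\sigma^2\,\EE\sum_{t=1}^m\frac{a_t}{1+a_t}.
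\]
The last sum is at most $\sum_t\log(1+a_t)=\log\det\Sigma_m$. The $d$ largest eigenvalues of $\Sigma_m-I$ are at most $m$. By Ky Fan's principle, the others sum to at most $\sum_t\dist(x_t,V)^2\le\sum_t\|x_t-v_t\|^2$. Hence
\[
\EE\log\det\Sigma_m\le d\log(1+m)+m\Err(\widehat\Psi).
\]
Finally, $(W_t,\widehat\Psi)$ is independent of the $t$-th new example. Averaging over $t$ and using convexity gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm.darcy}}\label{app.darcy}

We use two lemmas on \eqref{eq.darcy}, proved in Appendices~\ref{app.stab} and \ref{app.width}. Their constants depend only on $s$.

\begin{lemma}\label{lem.stab}
For every Lipschitz function $g$ on $\Omega$,
\[
\|g\|_{L^2}\le C\|\nabla\cdot(ag\nabla u)\|_{H^{-1}}^{1/4}\,\|g\|_{H^1}^{3/4}.
\]
\end{lemma}

\begin{lemma}\label{lem.width}
For every integer $k\ge1$ there is a subspace $U\subset H_0^1(\Omega)$ of dimension at most $Cdk^{4^s+s+1}$ such that $\dist(u,U)\le C2^{-k}$ for all solutions of \eqref{eq.darcy} with $a\in V_N$.
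\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.darcy}]
Functions $h\in V_N$ satisfy the inverse inequalities $\|h\|_{L^\infty}\le C\sqrt d\,\|h\|_{L^2}$ and $\|h\|_{H^1}\le CN\|h\|_{L^2}$. By the first one, an $L^2$-orthonormal basis of $V_N$ satisfies $\sum_k\omega_k^2\le Cd$ pointwise. Hence, for $x_k\in H_0^1$,
\[
\Big\|\sum_k\nabla\cdot(\omega_k\nabla x_k)\Big\|_{H^{-1}}^2\le\Big\|\sum_k\omega_k\nabla x_k\Big\|_{L^2}^2\le Cd\sum_k\|\nabla x_k\|_{L^2}^2 .
\]
So, for any linear map $P:L^2\to V_N$ with $\|P\|\le C$, the equation
\[
R_0(x,y)=f+\nabla\cdot((Py)\nabla x)\in H^{-1}
\]
has $\kappa(R_0)^2\le Cd$. Write $\rho(h)=\|\nabla\cdot(h\nabla u)\|_{H^{-1}}$.

\medskip\noindent\textbf{Part (i).} Let $P$ be the orthogonal projection. For $h\in V_N$, the function $g=h/a$ satisfies $\|g\|_{H^1}\le CN\|h\|_{L^2}$, since $\|\nabla a\|_{L^\infty}\le CN$. Lemma~\ref{lem.stab} then gives $\|h\|_{L^2}\le CN^3\rho(h)$. For a large enough constant $C_1$, the equation
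\[
R(x,y)=\big(C_1N^3R_0(x,y),\ y-Py\big)
\]
is therefore exact and stable, with $\kappa(R)^2\le Cd^{1+6/s}$. Lemmas~\ref{lem.gain} and \ref{lem.width}, with $k=\lceil\log_2n\rceil$, give $\gamma_n\le Cd^2(\log n)^C$. Apply Theorem~\ref{thm.oracle}.

\medskip\noindent\textbf{Part (ii).} Exchanging input and output does not change $\gamma_n$. Since $a\ge1/2$, we have $2\|\nabla\cdot(a\nabla h)\|_{H^{-1}}\ge\|\nabla h\|_{L^2}$ for $h\in H_0^1$. So $2R_0$, with $P$ as in (i), is exact and stable for the forward problem. Apply Theorem~\ref{thm.oracle}.

\medskip\noindent\textbf{Part (iii).} Now $N$ is a free parameter of the analysis. Let $Py\in V_N$ have as its value at each node the average of $y$ over the cells touching that node. Then $\|P\|\le C$. Since $a$ is $1$-Lipschitz, $\|Pa-a\|_{L^\infty}\le C/N$ and $\|Pa\|_{H^1}\le C$. Lemma~\ref{lem.stab} with $g=h/a$ and Young's inequality give
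\[
\|h\|_{L^2}\le C\big(N^{3/4}\rho(h)+N^{-1/4}\|h\|_{H^1}\big),\qquad h\in V_N .
\]
For a large enough constant $C_1$, the equation
\[
R(x,y)=C_1\big(N^{3/4}R_0(x,y),\ N^{-1/4}Py,\ y-Py\big)\in H^{-1}\oplus H^1\oplus L^2
\]
is therefore stable, with $\kappa(R)^2\le CN^{s+3/2}$. Since $R_0(u,a)=\nabla\cdot((Pa-a)\nabla u)$, we have $\eta(R)^2\le CN^{-1/2}$.

The function $-\Delta u=(f+\nabla a\cdot\nabla u)/a$ is bounded in $L^2$. So, for any integer $J\geq1$, the solution $u$ is within $C/J$, in $H_0^1$, of the span of the sine modes with indices in $\{1,\dots,J\}^s$. Likewise, $a$ is within $C/J$ of $V_J$. Lemma~\ref{lem.gain} gives $\gamma_n\le C(J^{2s}\log n+nJ^{-2})$. With $J=\lceil n^{1/(2s+2)}\rceil$, Theorem~\ref{thm.oracle} yields
\[
\Err(\widehat\Psi)\le C\big(N^{-1/2}+N^{s+3/2}\,n^{-1/(s+1)}\log n\big).
\]
Take $N=\lceil n^{1/((s+1)(s+2))}\rceil$.
\end{proof}

\section{Proof of lemmas}

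\subsection{Proof of Lemma \ref{lem.gain}}\label{app.gain}
\begin{proof}
Let $S=\mathrm{span}\{(1,x):x\in U\}\otimes\mathrm{span}\{(1,y):y\in V\}$, which has dimension $\ell=(r+1)(d+1)$. The vectors $(1,u)$ and $(1,v)$ have squared norm at most $2$. Projecting each factor orthogonally gives
\[
\dist(\phi(u,v),S)^2\le2\dist(u,U)^2+2\dist(v,V)^2 .
\]
The $\ell$ largest eigenvalues of $M$ are at most $4\le\lambda$, so each contributes at most $\log(1+n)$ to $\gamma_n$. By Ky Fan's principle, the other eigenvalues sum to at most $\EE\dist(\phi(u,v),S)^2$. For those, use $\log(1+t)\le t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.det}}\label{app.det}
\begin{proof}
We use induction on $t$. Write $G=G_{t-1}$, $q=q_t$, $\alpha=\alpha_t$ and $\psi=\widehat z_t-q_t$. The optimality condition for \eqref{eq.predict} is $J_{u_t}^*G^{-1}q=0$. Since $\psi=J_{u_t}(\widehat v_t-p_t(u_t))$, it follows that
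\[
\langle\psi,G^{-1}q\rangle=0 .
\]
Let $G'=G+qq^*$ and $g=(G')^{-1}q=G^{-1}q/(1+\alpha)$. Then $\langle g,\psi\rangle=0$ and $\langle g,G'g\rangle=\alpha/(1+\alpha)$. The operator $T=I+\psi g^*$ has determinant one and inverse $I-\psi g^*$. Using $G'g=q$, we compute
\[
TG'T^*=G+qq^*+q\psi^*+\psi q^*+\frac{\alpha}{1+\alpha}\psi\psi^*
=G+(q+\psi)(q+\psi)^*-\frac{\psi\psi^*}{1+\alpha}=G_t .
\]
Hence $G_t$ is positive and boundedly invertible, and $\det(G_t/\lambda)=\det(G'/\lambda)=(1+\alpha)\det(G/\lambda)$. The update has rank at most two.
\end{proof}

\subsection{Proof of Lemma \ref{lem.stab}}\label{app.stab}
\begin{proof}
Set $X=\|g\|_{H^1}$, $Y=\|g\|_{L^2}$, $Z=\|g\nabla u\|_{L^2}$ and $\rho=\|\nabla\cdot(ag\nabla u)\|_{H^{-1}}$. The claim is immediate if $Y=0$ or $\rho\ge X$, so assume that $Y>0$ and $\rho<X$. The weak maximum principle gives $0\le u\le C$ \cite[Theorems 8.1 and 8.16]{GT}.

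We first use the test function $gu$, an idea from \cite{BCDPW}. Testing \eqref{eq.darcy} with $g^2u$ shows that
\[
\int_\Omega ag\nabla u\cdot\nabla(gu)=\frac12\int_\Omega g^2\big(a|\nabla u|^2+fu\big)\ge Z^2/4 .
\]
The left side is at most $\rho\|\nabla(gu)\|_{L^2}\le\rho(Z+CX)$. Therefore $Z^2\le C(\rho^2+\rho X)\le C\rho X$.

Next, the integral of $g^2$ over any coordinate slice of $\Omega$ is at most $Y^2+2XY\le3XY$. Let $\delta=Y/(12sX)$ and $\chi=\min\{1,\dist(\cdot,\partial\Omega)/\delta\}$. The set $\{\chi<1\}$ is covered by $2s$ slabs of width $\delta$, so it carries at most $6s\delta XY=Y^2/2$ of the integral of $g^2$. Thus
\[
\|g\chi\|_{L^2}^2\ge Y^2/2,\qquad\|\nabla(g\chi)\|_{L^2}\le X+Y/\delta\le CX .
\]
Testing \eqref{eq.darcy} with $(g\chi)^2$ gives
\[
Y^2/4\le\int_\Omega f(g\chi)^2=2\int_\Omega ag\chi\nabla u\cdot\nabla(g\chi)\le CZX .
\]
Hence $Y^4\le CZ^2X^2\le C\rho X^3$.
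\end{proof}

\subsection{Proof of Lemma \ref{lem.width}}\label{app.width}
\begin{proof}
Fix an open mesh cell $Q$. For $0\le j<k$, let $Q_j$ be the set of points of $\Omega$ whose distance from $Q$ in the maximum norm is less than $(1-j/k)/N$. Let $Q_k=Q$. These sets are boxes. We write $\|\cdot\|_{Q_j}$ for the $L^2$ norm on $Q_j$.

\medskip\noindent\textbf{A fixed coefficient.} This step follows \cite{BH,BL}. For $1/2\le b\le1$, let $\mathcal S(b)$ consist of the functions $w\in H^1(Q_0)$ that solve $\nabla\cdot(b\nabla w)=0$ in $Q_0$ and vanish on $\partial\Omega\cap\partial Q_0$. Caccioppoli's inequality gives
\[
\|\nabla w\|_{Q_{j+1}}\le CkN\|w\|_{Q_j}.
\]
Divide each $Q_j$, $j<k$, into $(C_1k)^s$ congruent boxes, for an integer $C_1$. If $w$ has mean zero on all of them, Poincar\'e's inequality gives $\|w\|_{Q_j}\le C(C_1kN)^{-1}\|\nabla w\|_{Q_j}$. For large enough $C_1$, such a function satisfies $\|\nabla w\|_Q\le3^{-k}\|\nabla w\|_{Q_0}$.

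This estimate extends to a closed subspace of codimension at most $Ck^{s+1}$ in the closure of $\nabla\mathcal S(b)$ in $L^2(Q_0)^s$. Let $W(b)$ be the restriction to $Q$ of its orthogonal complement in that closure. Then $\dim W(b)\le Ck^{s+1}$ and
\begin{equation}\label{eq.local}
\dist\big(\nabla w|_Q,W(b)\big)\le3^{-k}\|\nabla w\|_{Q_0},\qquad w\in\mathcal S(b).
\end{equation}

\medskip\noindent\textbf{Varying the coefficient.} Let $u$ solve \eqref{eq.darcy} with $a\in V_N$, and set $E_Q=\|\nabla u\|_{Q_0}+\|f\|_{Q_0}$. For $b\in V_N$ with values in $[1/2,1]$, let $w(b)\in u+H_0^1(Q_0)$ solve $-\nabla\cdot(b\nabla w)=f$ in $Q_0$. Then $w(a)=u$ on $Q_0$, and $w(b)$ depends on at most $4^s$ nodal values of $b$.

Write $b=\frac34(1-\beta)$, so that $|\beta|\le1/3$. Let $\mathsf P$ be the orthogonal projection of $L^2(Q_0)^s$ onto $\nabla H_0^1(Q_0)$. The weak formulation gives $\nabla w(b)=\nabla w(3/4)+\mathsf P\beta\nabla w(b)$, and hence
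\[
\nabla w(b)=\sum_{j\ge0}(\mathsf P\beta)^j\,\nabla w(3/4),\qquad\|\nabla w(3/4)\|_{Q_0}\le CE_Q .
\]
Thus $\nabla w(b)$ is within $C3^{-k}E_Q$ of a polynomial of degree $k$ in the nodal values.

Interpolate in these values on the tensor Chebyshev grid of degree $k$. It has at most $(k+1)^{4^s}$ nodes $b_i$, and its Lagrange polynomials satisfy $\sum_i|\ell_i|\le(C\log(k+2))^{4^s}\le C(3/2)^k$. Therefore
\[
\Big\|\nabla u-\sum_i\ell_i(a)\nabla w(b_i)\Big\|_{Q_0}\le C2^{-k}E_Q .
\]
Decompose $w(b_i)=w_i^0+w_i^1$, where $w_i^0\in H_0^1(Q_0)$ solves $-\nabla\cdot(b_i\nabla w_i^0)=f$. The function $w_i^0$ does not depend on $u$, while $w_i^1\in\mathcal S(b_i)$ and $\|\nabla w_i^1\|_{Q_0}\le CE_Q$. Let $W_Q$ be the span of all the spaces $W(b_i)$ and all the fields $\nabla w_i^0|_Q$. This space does not depend on $a$, and has dimension at most $Ck^{4^s+s+1}$. By \eqref{eq.local},
\[
\dist(\nabla u|_Q,W_Q)\le C2^{-k}E_Q .
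\]

\medskip\noindent\textbf{Summing over cells.} Each point belongs to at most $3^s$ of the boxes $Q_0$, so $\sum_QE_Q^2\le C$. Hence $\nabla u$ is within $C2^{-k}$ of $\bigoplus_QW_Q\subset L^2(\Omega)^s$. Let $\nabla U$ be the orthogonal projection of this space onto $\nabla H_0^1(\Omega)$. The projection fixes $\nabla u$ and increases neither dimensions nor distances, so $U$ has the stated properties.
\end{proof}

\end{document}
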